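\documentclass[a4paper,11pt]{article}

\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Communication Cost of Approximate Equilibria\\ in Games with Few Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many bits a constant number $k$ of players must exchange to
reach an $\epsilon$-Nash equilibrium. Each player has $n$ strategies and
knows only his own payoffs, which lie in $[0,1]$. For every $k\geq3$ and
every constant $\epsilon<1-\frac2k$, we prove that $n^{\Omega(1)}$ bits
are necessary, even with randomisation. For
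$\epsilon\geq1-\frac2k+\frac6{k^2}$, we give a deterministic protocol
that uses $(\log n)^{O(1)}$ bits. The exponents depend on $k$ and
$\epsilon$, and no complexity assumption is needed. Thus the threshold
for polylogarithmic communication is $1-\frac2k+O(\frac1{k^2})$. We also
show that if the equilibrium has to be made public, the classical
guarantee of $1-\frac1k$ is exactly the limit of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider normal form games in which each of $k$ players chooses a pure
strategy from $[n]=\{1,\ldots,n\}$, and player $i$ is paid according to a
function $u_i:[n]^k\to[0,1]$. In a mixed profile $x=(x_1,\ldots,x_k)$ the
players randomise independently, and $u_i(x)$ denotes expected payoff.
The {\em regret} of player $i$ is $\max_a u_i(a,x_{-i})-u_i(x)$. The
profile is an {\em $\epsilon$-Nash equilibrium} if no regret exceeds
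$\epsilon$. Throughout, $k$ and $\epsilon$ are constants and $n$ grows.

Suppose that $u_i$ is known only to player $i$. In a {\em protocol} the
players broadcast bits, after which each of them selects his own mixed
strategy. The {\em cost} is the worst-case number of bits, and local
computation is free. A randomised protocol must produce an
$\epsilon$-Nash equilibrium with probability at least $\frac23$ on every
game. A protocol is {\em public} if the whole profile is determined by
the broadcast bits and any shared random bits. As observed
in~\cite{CS04,HM10}, a lower bound on the cost limits the speed of every
{\em uncoupled} learning process, meaning one in which a player's
behaviour depends only on his own payoffs and the observed play.

\subsection{Recent work}

Briest, Goldberg and R\"oglin~\cite{BGR08}, and independently H\'emon, de
Rougemont and Santha~\cite{HRS08}, showed how to find a
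$(1-\frac1k)$-Nash equilibrium, and proved that strategies of constant
support cannot do better. Their algorithm needs only $O(\log n)$ bits of
communication. They also showed that a guarantee of $\epsilon$ for $k$
players yields $1/(2-\epsilon)$ for $k+1$ players. The question left open
in~\cite{BGR08} is how much can be gained from unrestricted mixed
strategies.

For centralised computation, Tang, Ding and Fang~\cite{TDF26} recently
obtained $1-1.586/k$ in polynomial time when $k$ is large. Their
algorithm solves linear programs that combine the payoffs of all players.
Deng, Li, Wang and Zhang~\cite{DLWZ26} showed, assuming the Exponential
Time Hypothesis for PPAD, that every $\epsilon<1$ requires
quasi-polynomial time for some constant number of players. Their games
are symmetric, so they can be solved with no communication.

For two players, polylogarithmic communication suffices for
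$\epsilon=0.438$~\cite{GoPa14}, and indeed for
$\epsilon=0.382$~\cite{CDF19}. Adding players one at a time then gives
about $1-1/(k-0.382)$. Babichenko and Rubinstein~\cite{BR17} proved a
polynomial lower bound for two players, which G\"o\"os and
Rubinstein~\cite{GR18} raised to $n^{2-o(1)}$. Both bounds require
$\epsilon$ to be a sufficiently small constant. For a fixed large $k$,
these results leave almost the whole interval $(0,1)$ open.

\subsection{Our Results}

We locate the threshold for efficient communication to within $6/k^2$.
Our main result (Theorem~\ref{thm:lower}) is that for all $k\geq3$ and
$\epsilon<1-\frac2k$, every protocol has cost $n^{\Omega(1)}$. For
instance, three players cannot get below $\frac13$ with polylogarithmic
communication, and four cannot get below $\frac12$. The bound holds for
win-lose games, and for protocols that are randomised and not public.

The coefficient 2 is optimal. Theorem~\ref{thm:upper} gives a
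deterministic public protocol of polylogarithmic cost for every
$\epsilon>1-\frac2k\cdot\frac{2k-3}{2k+3}$, which includes
$\epsilon=1-\frac2k+\frac6{k^2}$. This improves the above communication
guarantee for all $k\geq6$. Finally, Theorem~\ref{thm:log} shows that a
public protocol needs $\Omega(\log^2n)$ bits for any
$\epsilon<1-\frac1k$.

The support lower bounds of~\cite{FNS07,BGR08} use games in which only
one player can win, although everybody has a winning reply to any profile
of small support. In our games, everybody has an almost surely winning
reply to {\em every} mixed profile, but an outcome with three winners
reveals the solution to a hard search problem. The argument
of~\cite{DLWZ26} also contrasts a low average payoff with a good
deviation, using concentration over many players. We obtain concentration
from a long match between just three players. Following~\cite{BR17,GR18},
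the search problem is a distributed End-of-Line problem, and players are
rewarded for reporting parts of their inputs. We distribute the input in
the number-on-forehead manner, so that any two players together know all
of it.

\section{Details of Results}
\label{sec:results}

Norms are Euclidean unless marked otherwise. In this section, implied
constants may depend on $k$ and $\epsilon$.

\subsection{Solutions that Need Polynomial Communication}

\begin{theorem}
\label{thm:lower}
Let $k\geq3$ and $0\leq\epsilon<1-\frac2k$. There is a constant $c>0$
such that, for all large $n$, every randomised protocol for
$\epsilon$-Nash equilibrium in $k$-player games with $n$ strategies per
player has cost at least $n^c$. This holds even if all payoffs are 0 or 1.
\end{theorem}

We first define the search problem and encode it geometrically. We then
construct the game and show that every player has a good deviation.

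\paragraph{The search problem.}
For an integer $r$, let $H=(V,E)$ be the following directed graph. It has
vertices $A_{u,v}$ and $B_{u,v}$ for $u,v\in[r]$, and arcs
\[
 A_{u,v}\to A_{u,v+1},\qquad A_{u,v}\to B_{u,v},\qquad
 B_{u,v}\to B_{u-1,v}
\]
whenever the indices are in range. For each $v\neq1$ it also has a path
of length 10, through new vertices, from $B_{1,v}$ to $A_{v,1}$. The
{\em origin} $o=A_{1,1}$ has no incoming arc. There are $O(r^2)$
vertices. Each meets at most three arcs, and so has in-degree or
out-degree at most one. Every directed cycle has length greater than 10.

An {\em instance} $z\in\{0,1\}^E$ selects a subgraph of $H$. A vertex
$v\neq o$ is a {\em solution} if its in-degree and out-degree in $z$
differ. The origin is a solution if its out-degree in $z$ is not one.
Counting arcs shows that every instance has a solution.

We use the following known result. Consider a search problem on bit
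strings in which every instance has a solution, and call an instance
{\em critical} if it has exactly one. The problem has {\em critical block
sensitivity} at least $b$ if the following holds for every function
$\psi$ that assigns a solution to each instance: there are a critical
instance and at least $b$ disjoint sets of its bits, such that flipping
any one of these sets changes the value of $\psi$.

\begin{theorem}[G\"o\"os and Pitassi~\cite{GP18}, with Sherstov~\cite{S14}]
\label{thm:lift}
For each $k$ there are a finite set $\Sigma$ and a function
$g:\Sigma^k\to\{0,1\}$ with the following property. Take a search problem
on $\{0,1\}^E$ with critical block sensitivity at least $b$. Let
$w_1,\ldots,w_k\in\Sigma^E$, and let player $i$ see all of these strings
except $w_i$. Then finding a solution to the instance given by
$z_e=g(w_{1,e},\ldots,w_{k,e})$ requires $\Omega(\sqrt b)$ bits of
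bounded-error randomised communication.
\end{theorem}

Much stronger sensitivity bounds for End-of-Line appear in~\cite{GR18}.
The next one is enough for us.

\begin{lemma}
\label{lem:cbs}
The search problem on $H$ has critical block sensitivity at least
$(r-1)/2$.
\end{lemma}

\begin{proof}
The {\em route} from $u$ to $v\neq1$ is the path
\[
 A_{u,1}\to\cdots\to A_{u,v}\to B_{u,v}\to\cdots\to B_{1,v}
 \to\cdots\to A_{v,1}.
\]
For $s\in[r]$ and a bijection
$\pi:[r]\setminus\{s\}\to[r]\setminus\{1\}$, let $z(\pi)$ be the union of
the routes from $u$ to $\pi(u)$. These routes have no arcs in common, and
$A_{s,1}$ is the only solution of $z(\pi)$.

Given $u\neq s$, form $\pi'$ by replacing $u\mapsto\pi(u)$ with
$s\mapsto\pi(u)$. The map $(\pi,u)\mapsto(\pi',s)$ is an involution.
Deleting the route of $u$ from $z(\pi)$ gives the same instance as
deleting the route of $s$ from $z(\pi')$. On this instance $\psi$ cannot
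equal both $A_{s,1}$ and $A_{u,1}$. So for at least half of the pairs
$(\pi,u)$, deleting the route of $u$ changes $\psi$. Some $\pi$ therefore
has at least $(r-1)/2$ such routes.
\end{proof}

\paragraph{A geometric encoding.}
For $v\neq o$ let $e_v\in\mathbb{R}^V$ be the unit vector of $v$, and put
$e_o=0$. Let $X$ be the convex hull of these points. Its diameter is
$\sqrt2$. The {\em anchor} $c(p)$ of $p\in X$ is the first vertex with
the largest coordinate if that coordinate is at least $\frac13$, and is
$o$ otherwise. Let $N(p)$ be the set of vertices within distance 3 of
$c(p)$ in $H$, ignoring directions. Let $E(p)$ be the set of arcs of $H$
with an endpoint in $N(p)$. Both sets have bounded size, and neither
depends on $z$. We call $p$ {\em clean} if $N(p)$ contains no solution.

The next construction adapts that of Hirsch, Papadimitriou and
Vavasis~\cite{HPV89}. Points very near a path are sent forwards along it,
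points somewhat further away are sent backwards, and distant points are
sent to the origin. Fix $\kappa=10^{-6}$ and $\gamma=10^{-16}$.

\begin{lemma}
\label{lem:map}
There are maps $f_z:X\to X$, one for each instance $z$, with these
properties.
\begin{enumerate}
\item[(a)] The vector $f_z(p)$ is supported on $N(p)$. It is determined
by $c(p)$, $\|p\|$, the coordinates of $p$ in $N(p)$, and the bits of $z$
on $E(p)$.
\item[(b)] Suppose that $o$ is not a solution and that $p,p'$ are clean.
Then $\xi=f_z(p)-p$ and $\xi'=f_z(p')-p'$ satisfy
\[
 \|p-p'\|^2+2\kappa^2\ip{\xi}{\xi'}\geq\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=1/100$. Identify each arc $(u,v)$ of $z$ with the segment
from $e_u$ to $e_v$, and let $d=d(p)$ be the distance from $p$ to the
union of these segments. An arc of $z$ is {\em close} to $p$ if it is
within distance $5\theta$. If $(u,v)$ is close, then all coordinates of
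$p$ outside $\{u,v\}$ are at most $5\theta$. If also $u\neq o$, then
$p_u+p_v\geq1-10\theta$. It follows that $c(p)$ is an endpoint of every
close arc.

If $p$ is not clean or has no close arc, put $f_z(p)=0$. Otherwise take a
close arc $(v_0,v_1)$ and follow $z$ in both directions to obtain
$v_{-2},\ldots,v_3$, treating $o$ as its own predecessor. Since $p$ is
clean, these vertices exist and are unique. They are distinct, apart from
repetitions of $o$ at the start. Let $P:[-2,3]\to X$ interpolate linearly
between the values $P(j)=e_{v_j}$. Writing $[t]=\min(1,\max(0,t))$, define
\[
 \tau=[3p_{v_1}-1],\quad \varphi=2-4[d/\theta-1],\quad
 \lambda=1-[d/\theta-3],\quad f_z(p)=\lambda P(\tau+\varphi).
\]
The choice of close arc does not matter. If there are two, they have the
form $(u,c)$ and $(c,v)$ with $c=c(p)\neq o$. Then $p_v\leq5\theta$ and
$p_c\geq1-15\theta$. So $\tau=1$ for the first arc and $\tau=0$ for the
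second, and the two definitions agree.

Cleanness depends only on the bits of $z$ on $E(p)$. Every close arc
meets $c(p)$, and the distance from $p$ to an arc $(u,v)$ is determined
by $\|p\|$, $p_u$ and $p_v$. This proves (a).

For (b), we first show that $\|\xi\|\geq\theta$. There are three cases.
\begin{itemize}
\item If $d\leq\theta$, then $f_z(p)$ lies on the arc $(v_2,v_3)$. It has
norm at least $1/\sqrt2$ and is orthogonal to every point of
$(v_0,v_1)$. So $\|\xi\|\geq1/\sqrt2-5\theta$.
\item If $d>\theta$ and $f_z(p)$ lies on an arc of $z$, then
$\|\xi\|\geq d$. This covers $\theta<d\leq3\theta$. As $o$ has an
outgoing arc, it also covers every case with $f_z(p)=0$.
\item In the remaining case, $3\theta<d<4\theta$ and $v_0\neq o$. Here
$\tau+\varphi\leq-1$, so $f_z(p)$ is orthogonal to every point of
$(v_0,v_1)$. Those points have norm at least $1/\sqrt2$, so again
$\|\xi\|\geq1/\sqrt2-5\theta$.
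\end{itemize}

Now suppose that $\|p-p'\|\leq3\kappa$. If both $d(p)$ and $d(p')$ are at
least $4\theta$, then $f_z(p)=f_z(p')=0$. Otherwise some arc is close to
both points, and we may use it in both definitions. The functions
$\tau,\varphi,\lambda,P$ have Lipschitz constants $3$, $4/\theta$,
$1/\theta$ and $\sqrt2$, and $\|P\|\leq1$. So in either case
$\|f_z(p)-f_z(p')\|\leq700\|p-p'\|$. Hence $\|\xi-\xi'\|\leq\theta/2$,
and
\[
 2\kappa^2\ip{\xi}{\xi'}\geq2\kappa^2\|\xi\|(\|\xi\|-\theta/2)
 \geq\kappa^2\theta^2=\gamma .
\]
If instead $\|p-p'\|>3\kappa$, the expression in (b) is at least
$9\kappa^2-4\kappa^2\geq\gamma$.
\end{proof}

\paragraph{One round.}
Fix strings $w_1,\ldots,w_k$ and the instance $z$ as in
Theorem~\ref{thm:lift}. Put $M=4/\gamma$, and let $X_M$ be the set of
averages of $M$ of the points $e_v$, with repetitions allowed.

\begin{definition}
A {\em move} of player $j$ consists of a point $p\in X_M$ and a claimed
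value for $w_{l,e}$, for every $l\neq j$ and every $e\in E(p)$. The move
is {\em honest} if all these claims are correct.
\end{definition}

Applying $g$ to the claimed values and the {\em true} value of $w_{j,e}$
gives a bit for each $e\in E(p)$. By Lemma~\ref{lem:map}(a), these bits
determine a point $f\in X$, which equals $f_z(p)$ if the move is honest.
We attach to the move the vectors
\[
 \xi=f-p\qquad\mbox{and}\qquad F=p+\kappa\xi\in X .
\]
Player $j$ can tell whether his own move is honest. Every other player
sees $w_j$, and so can compute its $\xi$ and $F$.

In a {\em round}, three players $i,j,l$ each make a move. The {\em score}
of $i$ is $S_i+\max(0,\gamma-\Gamma_i)$, where
\begin{align*}
 S_i&=\|p_l-F_j\|^2-\|p_i-F_j\|^2+\|p_j-F_l\|^2-\|p_i-F_l\|^2,\\
 \Gamma_i&=\|p_j-p_l\|^2+2\kappa^2\ip{\xi_j}{\xi_l}.
\end{align*}
We call $\max(0,\gamma-\Gamma_i)$ the {\em bonus}. In $S_i$, each player
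sets a target $F$ and the other two compete to be near it. In particular
\begin{equation}
\label{eq:zero}
 S_i+S_j+S_l=0 .
\end{equation}
Expanding the squares gives
\begin{equation}
\label{eq:expand}
 S_i=\|p_j\|^2+\|p_l\|^2-2\ip{p_l}{F_j}-2\ip{p_j}{F_l}
 +2\ip{p_i}{F_j+F_l}-2\|p_i\|^2 .
\end{equation}

\begin{lemma}
\label{lem:round}
For any independent random moves of $j$ and $l$, honest or not, player
$i$ has an honest move with expected score at least $\gamma/2$.
\end{lemma}

\begin{proof}
Let $m,a$ be the means of $p_j,\xi_j$, and let $m',a'$ be the means of
$p_l,\xi_l$. Put $p^*=\frac12\E(F_j+F_l)\in X$. By~\eqref{eq:expand} and
independence,
\[
 \E S_i=\E\|p_j-p_l\|^2+W-2\|p_i-p^*\|^2,
\]
where
\begin{align*}
 W&=\tfrac12\|m+m'+\kappa(a+a')\|^2-2\ip{m}{m'}
     -2\kappa\ip{m'}{a}-2\kappa\ip{m}{a'}\\
  &=\tfrac12\|m-m'+\kappa(a-a')\|^2+2\kappa^2\ip{a}{a'}.
\end{align*}
Since $\ip{a}{a'}=\E\ip{\xi_j}{\xi_l}$, we get
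$\E S_i\geq\E\Gamma_i-2\|p_i-p^*\|^2$. The average of $M$ independent
samples from a distribution on the $e_v$ with mean $p^*$ has expected
squared distance at most $1/M$ from $p^*$. So some $p_i\in X_M$ achieves
$\E S_i\geq\E\Gamma_i-\gamma/2$. Finally, $\Gamma_i$ plus the bonus is
always at least $\gamma$. The score of $i$ does not depend on his own
claims, so he may make them honestly.
\end{proof}

\paragraph{The game.}
We turn this small advantage into an almost certain win by repetition.
The opponents may correlate their own moves across rounds, so a deviating
player has to learn as he goes, much as in~\cite{FGK23}. However, showing
him the earlier moves in full would give exponentially many strategies.
Instead, each player inspects a constant number of vertices of his
choice.

The {\em footprint} of a move with point $p$ is the union of $N(p)$ and
the support of $p$. Its size is at most a constant $D$. The {\em view} of
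the move at a vertex $v$ is null if $v$ is outside the footprint.
Otherwise it gives $p_v$, and if $v\in N(p)$ it also gives $c(p)$, the
coordinates of $p$ in $N(p)$, and the claims. Since $H$ has bounded
degree, only a constant number of views are possible at each vertex. We
encode them in a fixed finite alphabet. The {\em norm} of the move is
$\|p\|$, which also has a constant number of possible values. By
Lemma~\ref{lem:map}(a), for our fixed $w_1,\ldots,w_k$:
\begin{quote}
$(*)$ The vectors $p,\xi,F$ of a move are supported on its footprint.
Their coordinates at $v$ are determined by its norm and its view at $v$.
\end{quote}

Let $T$ and $J$ be large constants, to be chosen below. For $h\in[J]$
define
\[
 \beta_1=1,\qquad L_h=\lceil3D/\beta_h\rceil,\qquad
 \beta_{h+1}=\frac1{J(L_h+D)}<\beta_h .
\]
A {\em match} between three players has $T$ rounds. Before it starts,
each player fixes $T$ {\em offsets} in $[J]$. Round $t$ runs as follows.
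\begin{enumerate}
\item Each player makes a move and submits $J$ lists of vertices. The
$h$-th list has length $L_h$, with repetitions allowed.
\item The {\em scale} $h_t\in[J]$ is the sum modulo $J$ of the three
$t$-th offsets.
\item Each player observes $h_t$. He also observes the norm of each
opponent's move, and its views at the vertices of his own $h_t$-th list.
\end{enumerate}
A {\em plan} specifies the offsets, and a move and lists for every
sequence of earlier observations. There is a constant number of such
sequences, so there are $r^{O(1)}$ plans. Scores are not observed, and so
the moves made in a match can be computed from the three plans without
knowing any of $w_1,\ldots,w_k$.

\begin{definition}
In the game ${\cal G}_w$, every set of three players plays a separate
match. A pure strategy of player $i$ consists of a plan for each of his
matches. He {\em wins}, and is paid 1, if all the moves he makes are
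honest and his total score in each of his matches is positive. Otherwise
he is paid 0.
\end{definition}

The payoff function of player $i$ does not depend on $w_i$. He can
therefore construct it from what he sees in Theorem~\ref{thm:lift}.

\begin{lemma}
\label{lem:deviate}
For every $\eta>0$ there are $T$ and $J$, independent of $r$ and $w$,
such that in ${\cal G}_w$ every player has a reply with expected payoff
at least $1-\eta$ to every mixed profile.
\end{lemma}

\begin{proof}
Fix a match between $i,j,l$. The plans $\omega_j,\omega_l$ of the
opponents are independent random variables. We construct a random plan
for $i$ that makes only honest moves and has positive total score with
probability at least $1-\eta/k^2$. A union bound over his matches then
proves the lemma.

Player $i$ chooses his offsets independently and uniformly. The scales
are then uniform, and independent of each other and of
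$(\omega_j,\omega_l)$. The difficulty is that the opponents observe each
other, and could use this to correlate their moves. We show that, with
high probability, they see nothing of each other that $i$ does not also
see.

\medskip\noindent{\em The idealised match.}
We define the rest of $i$'s plan round by round, together with a modified
match. Write $Y_t$ for the set of vertices in the $h_t$-th list of $i$ in
round $t$. The {\em idealised match} differs from the real one in a
single respect: when $j$ inspects the move of $l$ at a vertex outside
$Y_t$, he is shown the null view, and likewise with $j$ and $l$
exchanged.

Let $R$ be a sequence of observations of $i$ over the first $t-1$ rounds
that has positive probability in the idealised match. It determines the
earlier scales, the earlier moves of $i$, and the sets
$Y_1,\ldots,Y_{t-1}$. It therefore determines the answer to any
inspection that $j$ or $l$ could have made in those rounds. So, given
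$R$, the moves and lists of $j$ up to and including round $t$ are
functions of $\omega_j$ alone, and similarly for $l$. By induction on the
rounds, $R$ occurs precisely when the scales are as recorded, the moves
so computed from $\omega_j$ have the recorded norms and views, and the
same holds for $\omega_l$. These are separate conditions on independent
variables. Hence $\omega_j$, $\omega_l$ and $h_t$ are independent given
$R$, and $h_t$ is uniform.

After observing $R$, player $i$ makes the move that Lemma~\ref{lem:round}
provides for the conditional distributions of his opponents' moves. Let
$\mu_j(v)$ be the conditional probability that $v$ is in the footprint of
$j$'s move in round $t$, and define $\mu_l(v)$ similarly. Each of these
functions sums to at most $D$. The $h$-th list of $i$ consists of his own
footprint and all $v$ with $\max(\mu_j(v),\mu_l(v))\geq\beta_h$. These are
at most $D+2D/\beta_h\leq L_h$ vertices, and he pads the list by
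repetition. After observations of probability zero, he uses arbitrary
honest moves and arbitrary lists.

\medskip\noindent{\em Leaks.}
Say that round $t$ of the idealised match has a {\em leak} if some vertex
outside $Y_t$ lies in the footprint of one opponent, and also in the
footprint or the $h_t$-th list of the other.

Condition on $R$ and on $h_t=h$. The footprint and the $h$-th list of $j$
contain at most $L_h+D$ vertices, and are independent of the move of $l$.
Every $v\notin Y_t$ has $\mu_l(v)<\beta_h$. So the probability that they
meet the footprint of $l$ outside $Y_t$ is at most
\[
 (L_h+D)\beta_{h+1}+\sum_{v:\ \beta_{h+1}\leq\mu_l(v)<\beta_h}\mu_l(v).
\]
The first term is $1/J$. The second terms add up to at most $D$ over all
$h\in[J]$. Averaging over $h$, and then exchanging $j$ and $l$, we find
that the probability of a leak given $R$ is at most
\[
 \zeta=2(D+1)/J .
\]
If the idealised match has no leak, then by induction the real match with
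the same plans is identical to it.

\medskip\noindent{\em The total score.}
Let $G_t$ be the score of $i$ in round $t$ of the idealised match. Write
it in terms of norms of moves and inner products between vectors of
different players, using~\eqref{eq:expand} and
$\|p_j-p_l\|^2=\|p_j\|^2+\|p_l\|^2-2\ip{p_j}{p_l}$. Let $\widehat G_t$ be
the result of restricting each of these inner products to the coordinates
in $Y_t$. By $(*)$, the value $\widehat G_t$ is determined by the first
$t$ observations of $i$, and it equals $G_t$ unless round $t$ has a leak.
Both values lie in $[-10,10]$. Lemma~\ref{lem:round} therefore gives
\[
 \E[\widehat G_t\mid R]\geq\gamma/2-20\zeta .
\]
If $\zeta\leq\gamma/80$, Azuma's inequality shows that
$\sum_t\widehat G_t\leq0$ with probability at most
$\exp(-\gamma^2T/12800)$. So the total score in the real match is
positive, except with probability at most
\[
 \exp(-\gamma^2T/12800)+T\zeta .
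\]
Choosing first $T$ and then $J$ large enough makes this at most
$\eta/k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eta=\frac12(1-\frac2k-\epsilon)$ and fix $T,J$ by
Lemma~\ref{lem:deviate}. Each player of ${\cal G}_w$ has at most $r^K$
pure strategies, for some constant $K$. Given $n$, take
$r=\lfloor n^{1/K}\rfloor$ and duplicate strategies so that each player
has exactly $n$.

Suppose that there is a protocol of cost $C$. We use it to solve the
problem of Theorem~\ref{thm:lift} on $H$. Players 1 and 2 together see
all the strings, so any given vertex can be tested for being a solution
with $O(1)$ bits. The players first test $o$. If it is not a solution,
they do the following.
\begin{enumerate}
\item They construct their payoff functions in ${\cal G}_w$ and run the
protocol.
\item Each player draws a pure strategy from his mixed strategy and
broadcasts it.
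\item They compute the moves made in all the matches. For the point $p$
of each move, they test all vertices of $N(p)$.
\end{enumerate}
This costs $C+O(\log n)$ bits.

Suppose that step 1 yields an $\epsilon$-Nash equilibrium. By
Lemma~\ref{lem:deviate}, every player has expected payoff at least
$1-\eta-\epsilon=\frac2k+\eta$. The expected number of winners is thus at
least $2+k\eta$. So with probability at least $\eta$, the profile drawn
in step 2 has three or more winners.

Consider the match between three winners. All its moves are honest and
all three total scores are positive. By~\eqref{eq:zero}, some bonus is
positive, so $\Gamma_i<\gamma$ for some player $i$ in some round. By
Lemma~\ref{lem:map}(b), one of the points in that round is not clean, and
step 3 finds a solution.

Each attempt therefore succeeds with probability at least $2\eta/3$, and
the players recognise a success. A constant number of attempts gives
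bounded error. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:cbs},
$C+O(\log n)=\Omega(\sqrt r)=\Omega(n^{1/(2K)})$.
\end{proof}

One round of repeated play can be simulated with
$k\lceil\log_2n\rceil$ bits, which gives the following.

\begin{corollary}
Let $k\geq3$ and $\epsilon<1-\frac2k$. Suppose that an uncoupled process,
in which the players observe the pure strategies played, runs for $t(n)$
rounds. If in every game their final mixed strategies form an
$\epsilon$-Nash equilibrium with probability at least $\frac23$, then
$t(n)=n^{\Omega(1)}$.
\end{corollary}

\subsection{Solutions with Polylogarithmic Communication}

We now show that the coefficient 2 in Theorem~\ref{thm:lower} cannot be
reduced.

\begin{theorem}
\label{thm:upper}
Let $k\geq2$ and $\sigma=\frac2k\cdot\frac{2k-3}{2k+3}$. For every
constant $\epsilon>1-\sigma$ there is a deterministic public protocol of
cost $(\log n)^{O(1)}$ that finds an $\epsilon$-Nash equilibrium. In
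particular, this holds for $\epsilon=1-\frac2k+\frac6{k^2}$.
\end{theorem}

The algorithm of~\cite{BGR08} mixes in best responses one after another,
and its analysis gives up on a response as soon as a later one is played.
We choose responses that survive one later response. Small updates, with
credit kept for earlier ones, are also used in~\cite{TDF26}. To make the
choice without pooling their payoffs, our players rehearse the rest of
the protocol many times, and each learns a response that does well
against the rehearsed futures. If this fails, then the average future
makes the current best responses do badly, and mixing it in also reduces
regret. The nesting of learners resembles that of~\cite{DDFG24,PR24}.

Fix a small constant $\alpha>0$, and put $T=\lceil\alpha^{-2}\rceil$ and
$\nu=\sigma+\frac1k$. Implied constants in error terms involving $\alpha$
depend only on $k$. Write $c_i=1-u_i$. The {\em slack} of player $i$ is
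one minus his regret, that is,
\[
 s_i(x)=\min_a d_i(a,x),\qquad\mbox{where}\quad
 d_i(a,x)=c_i(a,x_{-i})+u_i(x)\in[0,2].
\]
Let $\tilde s_i(x)$ be $s_i(x)$ rounded down to a multiple of $\alpha$.
Let $\rho(x)$ be the probability vector with $\rho_i(x)$ proportional to
$\exp(-\tilde s_i(x)/\sqrt\alpha)$. Let $A_i(x)$ be the set of pure
strategies of $i$ whose payoff against $x_{-i}$ is within $\alpha$ of the
best.

A {\em step} is a non-negative vector $q=(q(j,b))_{j\in[k],b\in[n]}$ with
sum at most 1. Applying it to $x$ gives the following profile
$x\oplus q$: each player $j$ draws from $x_j$, and then independently
{\em switches} to $b$ with probability $\alpha q(j,b)$. The {\em harm}
that $q$ does to a strategy $a$ of player $i$ is
\[
 h_i(a,x,q)=\sum_{j\neq i}\sum_b q(j,b)\,c_i(a,b,x_{-ij})\in[0,1],
\]
where $i$ plays $a$, $j$ plays $b$, and the others follow $x$. This is
linear in $q$, and we extend it linearly to mixed $a$.

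\begin{definition}
A step $q$ at $x$ is a {\em response} if $q(i,\cdot)=\rho_i(x)y_i$ for
all $i$, where $y_i$ is a distribution on $A_i(x)$. It is a
{\em punishment} if
\[
 \sum_i\rho_i(x)\min_{a\in A_i(x)}h_i(a,x,q)\geq\nu .
\]
A {\em run} starts at a fixed pure profile $x^1$ and has
$x^{t+1}=x^t\oplus q^t$ for $t\in[T]$. Each $q^t$ is a response or a
punishment at $x^t$, and is labelled as one of the two.
\end{definition}

For a run, let $I$ be the set of times labelled as responses, and write
$\rho^t=\rho(x^t)$. For $t\in I$, let $y^t_i$ be the distributions used
in $q^t$, and define
\[
 Q^t=\sum_{t'\in I,\ t'>t}\alpha(1-\alpha)^{t'-t}q^{t'},\qquad
 Z^t=\sum_i\rho^t_i\,h_i(y^t_i,x^t,Q^t).
\]
Thus $Q^t$ is a step that summarises the later responses, and $Z^t$ is
the harm they do to the response at time $t$.

\begin{lemma}
\label{lem:explore}
There is a deterministic protocol of cost $(\log n)^{O(1)}$ that makes
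public a distribution over runs, and the rounded slacks of all their
profiles, such that
\[
 \E\sum_{t\in I}(Z^t-\nu)\leq3\alpha T .
\]
\end{lemma}

\begin{proof}
Put $B=\lceil\alpha^{-2}\ln n\rceil$. The multiplicative weights
algorithm on at most $n$ options, run for $B$ trials with losses in
$[0,1]$, has average loss at most $\alpha$ more than the best single
option, for every sequence of losses~\cite[Theorem~2.2]{CL06}.

The following recursive procedure is called with a time $t$ and a public
profile $x$. It returns a public distribution over continuations
$(q^t,\ldots,q^T)$.
\begin{enumerate}
\item Each player $i$ announces $\tilde s_i(x)$. If $t=T+1$, return the
empty continuation. Otherwise, each player $i$ starts a new copy of
multiplicative weights on $A_i(x)$.
\item Perform the following trial $B$ times.
 \begin{enumerate}
 \item Each player $i$ announces a uniform distribution $y_i$ on a
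 multiset of $O(\alpha^{-2}\log n)$ elements of $A_i(x)$. He chooses it
 so that, for all $j\neq i$ and all $b$, the value $c_i(y_i,b,x_{-ij})$
 is within $\alpha$ of the value for his current multiplicative weights
 distribution. Such a multiset exists by Hoeffding's inequality and a
 union bound.
 \item Let $q$ be the response formed from the $y_i$. Call the procedure
 on $(t+1,x\oplus q)$. Let $Q$ be the expectation of $Q^t$ under the
 distribution returned.
 \item Each player $i$ updates his weights with the losses $h_i(a,x,Q)$.
 \end{enumerate}
\item Let $\bar Q$ be the average of the $B$ vectors $Q$. Each player $i$
announces $\min_{a\in A_i(x)}h_i(a,x,\bar Q)$, rounded down to a multiple
of $\alpha$.
\item If the $\rho(x)$-weighted average of these numbers is at least
$\nu$, then $\bar Q$ is a punishment. Call the procedure on
$(t+1,x\oplus\bar Q)$, and return $\bar Q$ followed by the resulting
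random continuation.
\item Otherwise return the uniform mixture of the $B$ trials. Each trial
contributes its response followed by its random continuation.
\end{enumerate}
The protocol is the call on $(1,x^1)$. It makes at most $(B+2)^T$ calls
in all, and each uses $O(B\alpha^{-2}\log^2n)$ bits outside its subcalls.
So the cost is polylogarithmic.

Consider a call at time $t$ that ends in step 5. For each $i$, the
average of $h_i(y_i,x,Q)$ over the trials is at most
$\min_{a\in A_i(x)}h_i(a,x,\bar Q)+2\alpha$. Allowing for the rounding,
$\E Z^t\leq\nu+3\alpha$ under the distribution that this call returns.
A random run is generated by descending the tree of calls. Given the call
reached at time $t$, the rest of the run has the distribution returned by
that call, and $t\in I$ exactly when that call ends in step 5. Summing
over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
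We show that some profile in one of these runs has all slacks at least
$\sigma-O(\sqrt\alpha)$. The players output the profile whose smallest
rounded slack is largest. For small enough $\alpha$, this proves the
theorem.

\medskip\noindent{\em The effect of a step.}
When $q$ is applied, nobody switches with probability at least
$1-\alpha$. Player $j$ alone switches, to $b$, with probability at least
$\alpha(1-\alpha)q(j,b)$. Since $d_i$ is multilinear and non-negative,
\begin{equation}
\label{eq:step}
 d_i(a,x\oplus q)\geq(1-\alpha)\Big(d_i(a,x)
 +\alpha\sum_{j,b}q(j,b)\,d_i\big(a,(b,x_{-j})\big)\Big).
\end{equation}
Fix a run and write $s^t_i=s_i(x^t)$.

Suppose first that $t\notin I$, and put
$V_i=\min_{a\in A_i(x^t)}h_i(a,x^t,q^t)$. For $a\in A_i(x^t)$, the sum
in~\eqref{eq:step} is at least $V_i$. For any other $a$, we already have
$d_i(a,x^t)\geq s^t_i+\alpha\geq s^t_i+\alpha V_i$. Hence
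\begin{equation}
\label{eq:punish}
 s^{t+1}_i-s^t_i\geq\alpha(V_i-s^t_i)-O(\alpha^2).
\end{equation}

To deal with responses, define for every $t$
\[
 g^t_i=\sum_{\tau\in I,\ \tau<t}\alpha(1-\alpha)^{t-\tau}\rho^\tau_i ,
\]
so that $\sum_ig^t_i\leq1$. For $t\in I$ define also
\[
 H^t_i=\sum_{\tau\in I,\ \tau<t}\alpha(1-\alpha)^{t-\tau}\rho^\tau_i\,
 h_i(y^\tau_i,x^\tau,q^t),\qquad L^t_i=\rho^t_ig^t_i+H^t_i .
\]
Each harm in this sum is at most $1-\rho^t_i$, so
$0\leq L^t_i\leq g^t_i$. Exchanging the order of summation gives
\begin{equation}
\label{eq:swap}
 \sum_{t\in I}\sum_iH^t_i=\sum_{t\in I}Z^t .
\end{equation}

Let $t\in I$. Since $y^t_i$ is supported on $A_i(x^t)$, the terms with
$j=i$ contribute at least $(1-\alpha)\rho^t_i$ to the sum
in~\eqref{eq:step}, whatever $a$ is. For the terms with $j\neq i$,
generate a sample of $x^t$ by applying the earlier steps in order. For
$\tau\in I$ with $\tau<t$, consider the event that $i$ alone switches at
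time $\tau$ and nobody switches afterwards. These events are disjoint.
Each has probability at least $\alpha(1-\alpha)^{t-\tau}\rho^\tau_i$, and
given the event the sample has distribution $(y^\tau_i,x^\tau_{-i})$.
As $d_i\geq u_i$, the terms with $j\neq i$ contribute at least
\[
 \sum_{\tau\in I,\ \tau<t}\alpha(1-\alpha)^{t-\tau}\rho^\tau_i
 \big(1-\rho^t_i-h_i(y^\tau_i,x^\tau,q^t)\big)=g^t_i-L^t_i .
\]
Therefore
\begin{equation}
\label{eq:respond}
 s^{t+1}_i-s^t_i\geq\alpha(\rho^t_i+g^t_i-L^t_i-s^t_i)-O(\alpha^2).
\end{equation}

\medskip\noindent{\em A potential.}
Let $m=(\frac1k,\ldots,\frac1k)$, and put
\[
 \Phi(s)=-\sqrt\alpha\,\ln\sum_i e^{-s_i/\sqrt\alpha},\qquad
 \Psi^t=\Phi(s^t)-\tfrac12\|g^t-2m\|^2 .
\]
Then $|\Psi^t|=O(1)$. The second derivatives of $\Phi$ are
$O(\alpha^{-1/2})$, we have $\rho^t=\nabla\Phi(\tilde s(x^t))$, and
$\|s^{t+1}-s^t\|_\infty\leq2\alpha$. So
\[
 \Phi(s^{t+1})-\Phi(s^t)\geq\ip{\rho^t}{s^{t+1}-s^t}-O(\alpha^{3/2}).
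\]
The definition of $\rho^t$ also gives
$\ip{\rho^t}{s^t}\leq\min_is^t_i+O(\sqrt\alpha)$. Moreover, $g^{t+1}$
equals $(1-\alpha)(g^t+\alpha\rho^t)$ if $t\in I$, and $(1-\alpha)g^t$
otherwise. Combining these facts with~\eqref{eq:punish}
and~\eqref{eq:respond}, we obtain
\begin{equation}
\label{eq:potential}
 \Psi^{t+1}-\Psi^t\geq\alpha\big(R^t-\min_is^t_i\big)-O(\alpha^{3/2}),
\end{equation}
where, omitting the superscript $t$ on the right,
\[
 R^t=\begin{cases}
 \nu+\ip{g-2m}{g}&\mbox{if }t\notin I,\\
 \ip{\rho}{\rho+g-L}-\ip{g-2m}{\rho-g}&\mbox{if }t\in I.
 \end{cases}
\]

For $t\notin I$ we have $R^t=\nu-\frac1k+\|g-m\|^2\geq\sigma$.

For $t\in I$, put $\Delta=\|\rho-m\|^2+\|g-m\|^2$. Expanding gives
$R^t=\frac2k+\Delta-\ip{\rho}{L}$. For real numbers $a,b,\ell$ with
$0\leq\ell\leq b$,
\[
 a\ell\leq\tfrac32\ell+\tfrac58\big((a-1)^2+(b-1)^2\big).
\]
Indeed, both sides are affine in $\ell$, and the claim is clear at
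$\ell=0$. At $\ell=b$ the right side minus the left side equals
$\frac58(a'^2+b'^2)-a'b'\geq0$, where $a'=a-\frac73$ and
$b'=b-\frac53$. Apply this to $(k\rho_i,kg_i,kL_i)$ and sum over $i$, to
get
\[
 \ip{\rho}{L}\leq\frac3{2k}\Big(\ip{\rho}{g}+\sum_iH_i\Big)+\frac58\Delta .
\]
Also
$\ip{\rho}{g}=\ip{\rho-m}{g-m}+\frac1k\sum_ig_i\leq\frac\Delta2+\frac1k$.
Since $\frac58+\frac3{4k}\leq1$, it follows that
\[
 R^t\geq\frac2k-\frac3{2k}\Big(\frac1k+\sum_iH^t_i\Big)
 =\sigma+\frac3{2k}\Big(\nu-\sum_iH^t_i\Big),
\]
where the equality holds by the choice of $\sigma$ and $\nu$.

By~\eqref{eq:swap} and Lemma~\ref{lem:explore}, we conclude that
$\E\sum_tR^t\geq(\sigma-O(\alpha))T$. Now sum~\eqref{eq:potential} over
$t$, take expectations and divide by $\alpha T$. This gives
\[
 \E\,\frac1T\sum_{t=1}^T\min_is^t_i\geq\sigma-O(\sqrt\alpha),
\]
so the required profile exists. The last sentence of the theorem holds
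because $\sigma=\frac2k-\frac{12}{k(2k+3)}>\frac2k-\frac6{k^2}$.
\end{proof}

\subsection{Solutions with Logarithmic Communication}

Finally, we show that $1-\frac1k$ is itself a threshold. The proof
combines a random game, in the spirit of~\cite{FNS07,BGR08}, with the
counting method used against oblivious algorithms for two players
in~\cite{DP09} (see also~\cite{BD26}).

\begin{theorem}
\label{thm:log}
Let $k\geq2$. For $\epsilon\geq1-\frac1k$ there is a deterministic public
protocol of cost $O(\log n)$. For every constant $\epsilon<1-\frac1k$,
every randomised public protocol has cost $\Omega(\log^2n)$.
\end{theorem}

\begin{proof}
The first statement is the algorithm of~\cite{BGR08,HRS08}, in which each
player in turn announces one pure best response.

For the second, declare each element of $[n]$ {\em live} independently
with probability $n^{-1/2}$, and choose a uniformly random tournament on
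$[n]$. A player is paid 1 if his strategy is live and beats every live
strategy chosen by an opponent, and 0 otherwise. No strategy beats
itself. At most one player is paid, so in any profile some player has
expected payoff at most $\frac1k$.

Fix a profile $x$, and put $\delta=1-\frac1k-\epsilon$ and
$t=\lfloor\frac14\log_2n\rfloor$. The {\em mass} of $a\in[n]$ is
$\sum_ix_i(a)$. Call $a$ {\em heavy} if its mass is at least $n^{-1/4}$,
and {\em light} otherwise. There are at most $kn^{1/4}$ heavy strategies.
Consider three events.
\begin{enumerate}
\item At least $t$ heavy strategies are live. This has probability at
most $(kn^{-1/4})^t$.
\item The total mass $W$ of the live light strategies is at least
$\delta$. Since $\E\exp(n^{1/4}W)\leq\exp(2kn^{-1/4})$, this has
probability $O(\exp(-\delta n^{1/4}))$.
\item Fewer than $t$ heavy strategies are live, but no live light
strategy beats all of them. Given such a set of live heavy strategies,
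each light strategy succeeds independently with probability at least
$n^{-3/4}$. So for large $n$ this event has probability at most
$\exp(-n^{1/4}/2)$.
\end{enumerate}
If none of these occurs, every player has a reply with payoff greater
than $1-\delta$, and $x$ is not an $\epsilon$-Nash equilibrium. So a
fixed profile succeeds with probability $2^{-\Omega(\log^2n)}$.

Given a public protocol of cost $C$, fix its random bits so that it
succeeds on the random game with probability at least $\frac23$. It then
has at most $2^{C+1}$ possible outputs, and hence $C=\Omega(\log^2n)$.
\end{proof}

\section{Conclusions}

Strategies of constant support keep every regret $\frac1k$ below the
trivial bound of 1. With unrestricted strategies and polylogarithmic
communication, this margin can be asymptotically doubled, and for
$k\geq3$ it cannot be more than doubled. Our bounds leave a gap of less
than $6/k^2$, which is substantial when $k$ is small. The exponent of $n$
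in Theorem~\ref{thm:lower} is very small, and the exponent of $\log n$ in
Theorem~\ref{thm:upper} is large. The two-player threshold remains open
and seems to need another idea. In a zero-sum contest between two
players, the minimax theorem prevents both from always having a
profitable reply.

\end{document}
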